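# Forward–backward mappings with unequal steps: the deterministic cost of a whole solution path for convex gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex function with Lipschitz gradient on a real Hilbert space, and let $J_r$ be the resolvent of a maximal monotone operator. The fixed points of $J_r(I-s\nabla f)$ depend on the ratio $s/r$. We ask how many evaluations of $f$ and $\nabla f$ are needed to find an $\varepsilon$-fixed point for every $s$ in an interval of admissible steps, given a bound on the distance to the fixed points and on the initial gradient. A midpoint refinement scheme needs $O(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations, against $O(\varepsilon^{-3/2})$ for an accelerated method run on a grid. In infinite dimensions, with the ratio ranging over a factor of two, every deterministic algorithm needs $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations in the worst case. Thus the logarithm cannot be removed.

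**MSC:** 47H05; 47J25; 68Q25; 90C25

**Keywords:** fixed point; monotone operator; forward–backward mapping; regularization path; oracle complexity

## 1 Introduction and preliminaries

Below, $H$ is a real Hilbert space, $M:H\rightrightarrows H$ is maximal monotone, $J_r=(I+rM)^{-1}$, and $F(T)$ is the fixed point set of $T$. The function $f:H\to\mathbb R$ is convex, and its gradient is $1/\beta$-Lipschitz. By the Baillon–Haddad theorem, $\nabla f$ is $\beta$-inverse-strongly monotone, so $I-\beta\nabla f$ is nonexpansive; see [1], which also contains the other standard facts that we use.

Gu and Lu [2] studied a projection method containing a forward–backward step. Their Lemma 1.3 asserts that $F(J_r(I-sB))=(B+M)^{-1}(0)$, with two separate parameters $r$ and $s$. They use only the case $r=s$, which is correct. In general,

$$F(J_r(I-sB))=(sB+rM)^{-1}(0).$$

For example, if $Bx=x-1$ and $Mx=x$ on $\mathbb R$, the fixed point is $s/(r+s)$. The mappings in that lemma therefore encode a one-parameter family of problems. *What does it cost to solve all of them?*

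We answer this for $B=\nabla f$. Fix $r>0$ and $0<a<b\le\beta/2$, and put

$$T_s=J_r(I-s\nabla f),\qquad s\in[a,b].$$

Any compact interval of positive ratios $s/r$ arises in this way when $r$ is small. An *$\varepsilon$-path* is a map $x:[a,b]\to H$ such that

$$\|x(s)-T_sx(s)\|\le\varepsilon,\qquad\forall s\in[a,b].$$

A *call* at $x$ returns $f(x)$ and $\nabla f(x)$. An algorithm makes its calls adaptively and then specifies the whole map, without further calls. It is given $x_0\in H$ and $R>0$ such that

$$\beta\|\nabla f(x_0)\|\le R,\qquad \operatorname{dist}(x_0,F(T_s))\le R,\quad\forall s\in[a,b].\tag{1.1}$$

For one value of $s$ and a subdifferential $M$, $O(\sqrt{R/\varepsilon})$ calls suffice [3, 4], and this order is optimal [5]. Repeating such a method on a grid of $O(R/\varepsilon)$ values gives a path with $O((R/\varepsilon)^{3/2})$ calls.

Work on approximate regularization paths mostly counts grid points. Under various assumptions, $O(\delta^{-1/2})$ points give duality gap $\delta$ along the path [6–8]. Guaranteeing residual $\varepsilon$ in this way takes a gap of order $\varepsilon^2$, which leads to a grid of the same size. Total work is bounded in [9, 10] under further assumptions, such as strong convexity. We know of no earlier determination of the total number of calls for general smooth convex $f$.

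We show that the deterministic complexity in infinite dimensions, for $[a,b]=[\beta/4,\beta/2]$, is

$$\Theta\Big(\frac R\varepsilon\log\frac R\varepsilon\Big).$$

The upper bound holds in every Hilbert space and for every maximal monotone $M$. The lower bound holds even for a constant $M$ known to the algorithm.

Three lemmas are needed, all adaptations of known tools. The first uses the accelerated scheme of [11], with a monotone term as in [12].

**Lemma 1.1** *Let $\varphi$ be convex with nonexpansive gradient, let $N$ be maximal monotone and $\lambda$-strongly monotone, and let $p$ be the zero of $\nabla\varphi+N$. From any $z_0$, $k$ evaluations of $\nabla\varphi$ and of resolvents of $N$ yield $\xi_k$ with $\|\xi_k-p\|\le k^{-1}\sqrt{2/\lambda}\,\|z_0-p\|$.*

*Proof* Put $t_i=i/2$, $A_i=i(i+1)/4$, $\xi_0=z_0$, and

$$y_i=\frac{A_{i-1}\xi_{i-1}+t_iz_{i-1}}{A_i},\quad z_i=(I+t_iN)^{-1}(z_{i-1}-t_i\nabla\varphi(y_i)),\quad \xi_i=\frac{A_{i-1}\xi_{i-1}+t_iz_i}{A_i}.$$

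Let $D(x)=\varphi(x)-\varphi(p)-\langle\nabla\varphi(p),x-p\rangle\ge0$. Smoothness, convexity and $t_i^2\le A_i$ give

$$A_iD(\xi_i)\le A_{i-1}D(\xi_{i-1})+t_i\langle\nabla D(y_i),z_i-p\rangle+\tfrac12\|z_i-z_{i-1}\|^2.$$

Strong monotonicity gives

$$t_i\langle\nabla D(y_i),z_i-p\rangle\le\langle z_{i-1}-z_i,z_i-p\rangle-\lambda t_i\|z_i-p\|^2.$$

Adding and telescoping, we get $\lambda\sum_{i\le k}t_i\|z_i-p\|^2\le\frac12\|z_0-p\|^2$. Since $\xi_k=\sum_{i\le k}t_iz_i/A_k$, Jensen's inequality proves the claim. □

The next lemma uses recursive regularization [13, 14] to reach a relative error criterion of Solodov–Svaiter type [15].

**Lemma 1.2** *Let $\varphi$ be as above, let $N$ be maximal monotone, and let $c\in H$, $\mu>0$. With $O(1+\mu^{-1/2})$ evaluations of $\nabla\varphi$ and of resolvents of $N$, one can find $x$ and $e\in\nabla\varphi(x)+Nx$ such that $\|e+\mu(x-c)\|\le\|e\|/4$. In particular,*

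$$\langle e,x-c\rangle\le-\frac{3}{4\mu}\|e\|^2,\qquad\|x-c\|\le\frac{5}{4\mu}\|e\|.\tag{1.2}$$

*Proof* Let $\mu_i=2^i\mu$, and let $k\ge1$ be least with $\mu_k\ge1$. Put $c_0=c$ and $N_i=N+\sum_{l\le i}\mu_l(I-c_l)$. Let $p_i$ be the zero of $\nabla\varphi+N_i$, and let $\rho=\|c-p_0\|$.

For $1\le i\le k$, use Lemma 1.1 to find $c_i$ with $\|c_i-p_{i-1}\|\le\|c_{i-1}-p_{i-1}\|/64$. The total cost is $O(1+\mu^{-1/2})$, and resolvents of $N_i$ reduce to resolvents of $N$. The point $p_i$ is the image of $c_i$ under a resolvent that fixes $p_{i-1}$. Firm nonexpansiveness and induction therefore give

$$\max\{\|c_i-p_i\|,\|p_i-p_{i-1}\|\}\le\|c_i-p_{i-1}\|\le64^{-i}\rho.$$

Put $x=(I+N_k)^{-1}(c_k-\nabla\varphi(c_k))$. Then $\|x-p_k\|\le64^{-k}\rho$, so $\|x-c_i\|\le3\cdot64^{-i}\rho$ for $1\le i\le k$. The vector $w=(I-\nabla\varphi)c_k-(I-\nabla\varphi)x$ lies in $(\nabla\varphi+N_k)x$ and has norm at most $2\cdot64^{-k}\rho$. Hence

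$$w_0:=w-\sum_{i=1}^k\mu_i(x-c_i)\in(\nabla\varphi+N_0)x,\qquad\|w_0\|\le5\mu\rho\sum_{i\ge1}32^{-i}\le\frac{\mu\rho}6.$$

Set $e=w_0-\mu(x-c)$. Strong monotonicity gives $\mu\|x-p_0\|\le\|w_0\|$. Thus $6\|w_0\|\le\mu\rho\le\|e\|+2\|w_0\|$, as required. □

Call $P=(s,x,v)$ a *triple* if $s>0$ and $v\in s\nabla f(x)+Mx$. For two triples put

$$\Delta(P,P')=\langle v-v',x-x'\rangle-(s-s')(f(x)-f(x')).$$

The following identity is a form of the transportation formula of [16].

**Lemma 1.3** *We have $\Delta\ge0$. If $\theta\in[0,1]$, $(s_\theta,x_\theta,v_\theta)=(1-\theta)P+\theta P'$, and $P^+=(s_\theta,x^+,v^+)$ is a triple, then*

$$(1-\theta)\Delta(P,P^+)+\theta\Delta(P^+,P')=\theta(1-\theta)\Delta(P,P')+\langle v^+-v_\theta,x^+-x_\theta\rangle.\tag{1.3}$$

*Proof* Write $v=s\nabla f(x)+m$ and $v'=s'\nabla f(x')+m'$. Then $\Delta(P,P')$ is the sum of the three nonnegative terms

$$\langle m-m',x-x'\rangle,\quad s[f(x')-f(x)-\langle\nabla f(x),x'-x\rangle],\quad s'[f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle].$$

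Identity (1.3) follows by expansion; the terms containing $f(x^+)$ cancel. □

## 2 Main results

We begin with the algorithm. It repeatedly inserts triples at midpoints. The main difficulty is to keep the errors from accumulating over the generations, and a barrier function achieves this.

**Theorem 2.1** *Let $0<a<b\le\beta/2$ and $0<\varepsilon\le R/2$. Assume (1.1), where the distance bound is needed only for $s=a$ and $s=b$. A deterministic algorithm computes a continuous piecewise linear $\varepsilon$-path with*

$$O\Big(\frac R\varepsilon\log\frac R\varepsilon\Big)$$

*calls and evaluations of resolvents of $M$. The implied constant is absolute.*

*Proof* Replace $f$, $s$, $M$ by $\beta f$, $s/\beta$, $rM$, and dilate the space. We may then assume $\beta=r=1$, $\varepsilon=3$ and $R\ge6$.

First, we construct the end triples. For $s\in\{a,b\}$, apply Lemma 1.2 with $\varphi=sf$, $N=M$, $c=x_0$ and $\mu=1/(4R)$. This gives a triple $(s,x,v)$. If $p$ is the point of $F(T_s)$ nearest to $x_0$, then

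$$0\le\langle v,x-p\rangle\le-3R\|v\|^2+R\|v\|.$$

Hence $\|v\|\le1/3$, and $\|x-x_0\|\le2R$ by (1.2). On this ball $\|\nabla f\|\le3R$, so the two end triples satisfy $\Delta\le8R/3+6R^2\le7R^2$.

Next, we describe the refinement. On the open unit ball, consider the convex function $\phi(v)=(1-\|v\|^2)^{-2}$, and put

$$W(P,P')=\sqrt{\Delta(P,P')\,(\phi(v)+\phi(v'))}.$$

For the end triples, $W\le5R$. Whenever neighboring triples $P,P'$ have $\Delta:=\Delta(P,P')>2$, insert between them the triple $P^+$ defined by

$$\begin{cases}(\bar s,\bar x,\bar v)=\frac12(P+P'),\quad\omega=1-\|\bar v\|^2,\quad\bar\phi=\frac12(\phi(v)+\phi(v')),\\[2pt] \mu=\dfrac{\omega^2}{40\Delta},\quad c=\bar x-\dfrac{\Delta}{2\omega^3\bar\phi}\,\bar v,\\[6pt] (x^+,e)\text{ given by Lemma 1.2 for }\varphi=\bar sf,\ N=M-\bar v,\\[2pt] P^+=(\bar s,x^+,v^+),\quad v^+=\bar v+e.\end{cases}\tag{2.1}$$

Convexity gives $\omega^{-2}=\phi(\bar v)\le\bar\phi$. Since $W(P,P')\ge2$, the insertion costs $O(1+\sqrt\Delta/\omega)=O(W(P,P'))$ evaluations.

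Write $\Delta_1=\Delta(P,P^+)$ and $\Delta_2=\Delta(P^+,P')$. We claim that

$$\|v^+\|<1,\qquad\Delta_1,\Delta_2\le\tfrac23\Delta,\qquad W(P,P^+)+W(P^+,P')\le W(P,P').\tag{2.2}$$

Put $y=\|e\|/\omega$ and $X=4\langle e,x^+-\bar x\rangle/\Delta$. By (1.3), $\Delta_1+\Delta_2=\frac\Delta2(1+X)$, so $X\ge-1$. By (1.2),

$$X\le-120y^2-\frac{2\langle e,\bar v\rangle}{\omega^3\bar\phi}\le2y-120y^2.\tag{2.3}$$

It follows that $y\le1/10$ and $X\le1/120$. Thus $1-\|u\|^2\ge3\omega/4$ on the segment $[\bar v,v^+]$, and the first two assertions of (2.2) hold.

We have $\nabla\phi(\bar v)=4\omega^{-3}\bar v$. On the same segment,

$$\|\nabla^2\phi(u)\|\le24(1-\|u\|^2)^{-4}\le80\omega^{-4}.$$

Taylor's formula gives

$$Y:=\frac{\phi(v^+)-\bar\phi}{2\bar\phi}\le\frac{\phi(v^+)-\phi(\bar v)}{2\bar\phi}\le\frac{2\langle e,\bar v\rangle}{\omega^3\bar\phi}+20y^2.$$

Together with (2.3), this yields $X+Y\le0$. Both $1+X$ and $1+Y$ are nonnegative, so their product is at most $1$. By the Cauchy–Schwarz inequality,

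$$\big(W(P,P^+)+W(P^+,P')\big)^2\le(\Delta_1+\Delta_2)\big(2\bar\phi+2\phi(v^+)\big)=2\Delta\bar\phi\,(1+X)(1+Y)\le W(P,P')^2.$$

This proves (2.2). The sum of $W$ over the pairs of any generation is therefore at most $5R$, so each generation costs $O(R)$. Pairs of generation $k$ have $\Delta\le7R^2(2/3)^k$, so there are $O(\log R)$ generations.

Finally, interpolate the triples linearly. Let $P,P'$ be final neighbors and let $s=s_\theta$. Put $x^+=T_sx_\theta$, $\rho=\|x_\theta-x^+\|$, and

$$v^+=x_\theta-x^+-s\big(\nabla f(x_\theta)-\nabla f(x^+)\big).$$

Then $(s,x^+,v^+)$ is a triple. Since $s\le1/2$, Lemma 1.3 gives

$$\tfrac12\rho^2\le\langle v^+,x_\theta-x^+\rangle\le\|v_\theta\|\rho+\tfrac14\Delta(P,P')\le\rho+\tfrac12.$$

Hence $\rho<3=\varepsilon$. □

We now show that the logarithm is unavoidable. As in [17, 18], we smooth a maximum of simple functions and choose its directions while the algorithm runs. Here the directions are hidden in cells of logarithmically many sizes. The new point is to prevent one call from making substantial progress at all sizes at once. The auxiliary weights $m$ below let a small cell respond without disclosing a direction when a larger cell discloses one.

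**Theorem 2.2** *There is an absolute constant $\kappa>0$ with the following property. Let $H$ be infinite-dimensional, $[a,b]=[\beta/4,\beta/2]$, and $0<\varepsilon\le\kappa R$. There is a constant operator $M$ such that every deterministic algorithm making at most*

$$\kappa\,\frac R\varepsilon\log\frac R\varepsilon$$

*calls fails to return an $\varepsilon$-path for some convex $f$ with $1/\beta$-Lipschitz gradient satisfying (1.1).*

*Proof* Normalize so that $\beta=r=R=1$ and $x_0=0$. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Choose $\Lambda\ge1$ with $|\chi'|\le\Lambda$ and $|\chi''|\le\Lambda^2$. Let $L$ be the least integer with $64^{-4L}\le\varepsilon$. For $1\le j\le L$, put

$$\ell=\frac1{8\sqrt L},\quad\delta=\frac{16\varepsilon}{\sqrt L},\quad h_j=64^{-2L-j}\ell,\quad\eta_j=\Big(\frac{h_j}{8\Lambda}\Big)^2,\quad N_j=\frac{\sqrt{\eta_j}}\delta,\quad\gamma_j=\delta\sqrt{N_j}.$$

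Then $\gamma_j^2N_j=\eta_j$. Since $h_L\ge64^{-3}\ell\varepsilon^{3/4}$, for small $\varepsilon$ we have

$$\eta_1\le\delta/8,\qquad h_L\ge64\varepsilon,\qquad N_L\ge8.$$

Write $H=\mathbb R^L\oplus H'$, $x=(z,w)$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^L$. Let $M\equiv(-\frac\ell2\mathbf 1,0)$. With $\tau=\ell/(2s)\in[\ell,2\ell]$,

$$x-T_sx=s\big(\nabla f(x)-(\tau\mathbf 1,0)\big).\tag{2.4}$$

It suffices to defeat an algorithm making $Q\le L/(2^{15}\Lambda\varepsilon)$ calls. One of its outputs, chosen at the end, will be treated as call number $Q+1$.

**Step 1. Cells.** For each $j$, divide $[\ell,2\ell]$ into *cells of level $j$* of length $h_j$. A cell $E$ has level $j(E)$ and midpoint $\tau_E$. We write $h_E=h_{j(E)}$, and similarly for the other parameters. Define

$$\zeta_E(z)=\eta_E\prod_{i\le j(E)}\chi\Big(\frac{z_i-\tau_E}{h_i}\Big),$$

and call $E$ *active at $z$* if $\zeta_E(z)>0$. At most one cell per level is active at $z$. If $E$ and $E'$ are both active and $j(E')<j(E)$, then $|\tau_E-\tau_{E'}|<h_{E'}$.

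Let $Z=\sum_Et_E\zeta_E$ with $t_E\in[0,1]$. At each point, at most one cell per level contributes to the derivatives of $Z$. Therefore

$$|\partial_iZ|\le\sum_{j\ge i}\frac{\Lambda\eta_j}{h_i}\le\frac{h_i}{32},\qquad|\langle\nabla^2Z\,\xi,\xi\rangle|\le\frac1{64}\sum_j\Big(\sum_{i\le j}64^{i-j}|\xi_i|\Big)^2\le\|\xi\|^2.\tag{2.5}$$

In particular, $\frac12\|z\|^2+Z(z)$ is convex.

**Step 2. The form of $f$.** Call $k$ will determine a point $\hat z^k$, numbers $\sigma_{k,E}\in[0,1]$, and vectors $e_{k,E}\in H'$. All the $e_{k,E}$ will be orthonormal. Put

$$c_{k,E}=\frac{\eta_E}4+\gamma_E^2\sum_{k'<k}\sigma_{k',E},\qquad u_{k,E}=\gamma_E\sigma_{k,E}^{-1/2}e_{k,E},$$

with $u_{k,E}=0$ if $\sigma_{k,E}=0$. Let $\mathcal P$ be the polytope of nonnegative arrays $(q_{k,E},m_{k,E})$, $k\le Q+1$, such that

- (P1) $\sum_k(q_{k,E}+m_{k,E})\le1$ for every $E$;
- (P2) $m_{k,E}\le\sum_{E':\,j(E')<j(E)}4^{j(E)-j(E')}q_{k,E'}$;
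- (P3) $q_{k,E}=0$ if $\sigma_{k,E}=0$, and $m_{k,E}=0$ if $E$ is not active at $\hat z^k$.

Define

$$\Phi_{q,m}(x)=\tfrac12\|z\|^2+\sum_{k,E}\Big[(q_{k,E}+m_{k,E})(\zeta_E(z)-c_{k,E})+q_{k,E}\langle w,u_{k,E}\rangle\Big],$$

$$\Phi=\max_{\mathcal P}\Phi_{q,m},\qquad f(x)=\min_y\{\Phi(y)+\tfrac12\|x-y\|^2\}.$$

By (P1) and (2.5), $\Phi$ is convex and continuous. Hence $f$ is convex, and $\nabla f=I-\operatorname{prox}_\Phi$ is nonexpansive.

**Step 3. Answering a call.** Let call $n$ be made at $x^n=(z^n,w^n)$. Let $\mathcal P_n$ consist of the nonnegative arrays indexed by $k\le n$ that satisfy (P1) and (P2), and satisfy (P3) for $k<n$. On $H\times\mathcal P_n$ consider

$$\begin{aligned}\Psi_n(x;q,m)={}&\tfrac12\|x-x^n\|^2+\tfrac12\|z\|^2+\sum_{k\le n,\,E}(q_{k,E}+m_{k,E})(\zeta_E(z)-c_{k,E})\\&+\sum_{k<n,\,E}q_{k,E}\langle w,u_{k,E}\rangle-\tfrac23\sum_E\gamma_E^2q_{n,E}^{3/2}.\end{aligned}$$

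This continuous function is strongly convex in $x$ and concave on the compact polytope $\mathcal P_n$. By the minimax theorem it has a saddle point $(\bar x;\bar q,\bar m)$.

Let $\hat z^n$ be the $z$-component of $\bar x$, and put $\sigma_{n,E}=\sqrt{\bar q_{n,E}}$. Choose the $e_{n,E}$ orthogonal to $w^1,\dots,w^n$ and to all earlier $e_{k,E'}$. Set

$$\hat w^n=w^n-\sum_{k\le n,\,E}\bar q_{k,E}u_{k,E},\qquad\hat x^n=(\hat z^n,\hat w^n).$$

We return the gradient $x^n-\hat x^n$ and the value $\Phi_{\bar q,\bar m}(\hat x^n)+\frac12\|x^n-\hat x^n\|^2$.

The maximizing array has three properties.

(i) *If $\bar m_{n,E}>0$, then $E$ is active at $\hat z^n$.* Otherwise its coefficient is negative, and decreasing it increases $\Psi_n$.

(ii) *If $\sigma_{n,E}>0$, then $E$ is active at $\hat z^n$. Moreover, $\sum_k\sigma_{k,E}\le2N_E$ at all times.* Suppose $t=\bar q_{n,E}>0$. Replace it by zero. For each $d\ge1$ and each $E'$ of level $j(E)+d$, decrease $\bar m_{n,E'}$ by $\min\{\bar m_{n,E'},4^dt\}$. The array remains feasible. By (i), these decreases of $\bar m$ lose at most

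$$t\sum_{d\ge1}4^d64^{-2d}\eta_E=t\eta_E/1023.$$

Optimality thus forces $c_{n,E}\le\zeta_E(\hat z^n)+\eta_E/1023$. This implies $\zeta_E(\hat z^n)>0$ and $\sum_{k<n}\sigma_{k,E}\le N_E$. Since $\sigma_{n,E}\le1$, both assertions follow.

(iii) *$\sum_E\sigma_{n,E}\le2$.* By (ii), each level has at most one positive $\bar q_{n,E}$. If there are any, let $E^*$ be the corresponding cell of largest level $j^*$. Suppose that $\bar q_{n,E}\ge4^{j(E)-j^*}$ for some $E$ of smaller level. This weight alone then makes the right side of (P2), for $k=n$, at least $1$ on all levels $j\ge j^*$. We may therefore transfer $\bar q_{n,E^*}$ to $\bar m_{n,E^*}$. That strictly increases $\Psi_n$, a contradiction. Hence $\sigma_{n,E}\le2^{j(E)-j^*}$, and (iii) follows.

**Step 4. The answers agree with the final $f$.** Extended by zeros, the array $(\bar q,\bar m)$ of call $n$ belongs to $\mathcal P$, by (i). We show that it attains the maximum defining $\Phi(\hat x^n)$.

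Let $\mathcal L$ be the derivative of $\Psi_n(\bar x;\cdot)$ at $(\bar q,\bar m)$. This array maximizes the linear functional $\mathcal L$ on $\mathcal P_n$. Minimality in $w$ shows that

$$\hat x^n=\bar x-\Big(0,\sum_E\bar q_{n,E}u_{n,E}\Big).$$

By orthogonality, $\langle\hat w^n,u_{n,E}\rangle=-\gamma_E^2\sigma_{n,E}$, and $\langle\hat w^n,u_{k,E}\rangle=0$ for $k>n$.

Consequently, every variable with $k\le n$ has the same coefficient in $\Phi_{q,m}(\hat x^n)$ as in $\mathcal L$. For $q_{n,E}$ this coefficient is $\zeta_E(\hat z^n)-c_{n+1,E}$. For $k>n$, both $q_{k,E}$ and $m_{k,E}$ have coefficient $\zeta_E(\hat z^n)-c_{k,E}$, which is no larger.

Given any array in $\mathcal P$, transfer all its weights with $k>n$ in each cell $E$ to $q_{n,E}$. The result lies in $\mathcal P_n$, and the value at $\hat x^n$ has not decreased. This proves maximality.

Thus $\Phi_{\bar q,\bar m}$ is a convex minorant of $\Phi$ that touches it at $\hat x^n$. By minimality in $z$ and the definition of $\hat w^n$, its gradient there is $x^n-\hat x^n$. Therefore $\hat x^n=\operatorname{prox}_\Phi x^n$, and both returned answers are correct. In particular,

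$$\nabla f(x^n)=\Big(\hat z^n+\nabla Z(\hat z^n),\ \sum_{k,E}\bar q_{k,E}u_{k,E}\Big)\tag{2.6}$$

for a function $Z$ as in (2.5).

**Step 5. Condition (1.1).** The zero array gives $\Phi(z,w)\ge\frac12\|z\|^2$. No cell is active at $0$, so $\Phi(0)=0$ and $\nabla f(0)=0$.

Fix $\tau\in[\ell,2\ell]$. Call $E$ *near* if $|\tau_E-\tau|<2h_E$; there are at most four near cells per level. Put

$$w^*=-\sum_{E\text{ near}}\sum_k2\eta_E\gamma_E^{-1}\sqrt{\sigma_{k,E}}\,e_{k,E}.$$

By (ii), $\|w^*\|^2\le32\sum_j\eta_j^2/\delta^2<3/4$.

For $(q,m)\in\mathcal P$, let $V=\sum_{E\text{ near}}\sum_k\eta_Eq_{k,E}$. We estimate $\Phi_{q,m}(\tau\mathbf 1,w^*)$. The terms containing $w^*$ sum to $-2V$. The terms $q_{k,E}\zeta_E$ sum to at most $V$.

For the terms $m_{k,E}\zeta_E$, suppose that $E$ is active at $\tau\mathbf 1$ and $m_{k,E}>0$. Every $E'$ contributing to (P2) is active at $\hat z^k$ together with $E$. Hence $|\tau_{E'}-\tau|<h_{E'}+h_E/2$, so $E'$ is near. By (P2), these terms sum to at most $V\sum_{d\ge1}1024^{-d}\le V$.

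It follows that $\Phi(\tau\mathbf 1,w^*)=\frac12\|\tau\mathbf 1\|^2$, so $(\tau\mathbf 1,0)\in\partial\Phi(\tau\mathbf 1,w^*)$. Thus $p=(2\tau\mathbf 1,w^*)$ satisfies $\nabla f(p)=(\tau\mathbf 1,0)$. By (2.4), $p\in F(T_s)$, and $\|p\|^2\le16\ell^2L+3/4=1$.

**Step 6. A parameter at which the algorithm fails.** For a cell $E$ of level $j$ and for $i\le j$, put

$$S_{E,i}=\sum_{k:\,E\text{ active at }\hat z^k}\ \sum_{j(E')=i}\sigma_{k,E'},\qquad S_E=\sum_{i\le j}2^{i-j}S_{E,i}.$$

By (ii), $\sum_k\sigma_{k,E}\le S_E$. After $Q$ calls, (iii) gives $\sum_ES_E\le4Q$. Call $E$ *light* if $S_E\le N_E/4$ at that time.

Since $h_E/N_E=8\Lambda\delta$, the cells that are not light have total length at most $128\Lambda\delta Q\le L\ell/2$. The intervals $|\tau-\tau_E|\le h_E/8$, for light $E$, therefore have total length at least $L\ell/8$. Some $\tau$ belongs to at least $L/8$ of them, necessarily on distinct levels. Denote this family of cells by $\mathcal E$.

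Process the output for $s=\ell/(2\tau)$ as call $n=Q+1$, with maximizing array $(\bar q,\bar m)$. Including this call, we have $S_E\le N_E/4+2\le N_E/2$ for $E\in\mathcal E$.

Suppose that this output has residual at most $\varepsilon$. Put

$$U_i^2=\sum_k\sum_{j(E')=i}\bar q_{k,E'}^2\|u_{k,E'}\|^2.$$

From (2.4)–(2.6) and $s\ge1/4$, we obtain

$$\sum_iU_i^2\le16\varepsilon^2,\qquad|\hat z^n_i-\tau|\le4\varepsilon+\frac{h_i}{32}\le\frac{h_i}8.\tag{2.7}$$

Let $E\in\mathcal E$ have level $j$. By (2.7), $\zeta_E(\hat z^n)=\eta_E$. Also $c_{n,E}\le\eta_E/2$ and $\gamma_E^2\le\eta_E/8$. The derivative of $\Psi_n$ in $q_{n,E}$ at the saddle point is therefore positive, so (P1) is an equality for $E$.

The weights $\bar q_{k,E}$ and $\bar m_{k,E}$ vanish unless $E$ is active at $\hat z^k$. Using (P2) and then the Cauchy–Schwarz inequality, we find

$$1=\sum_k(\bar q_{k,E}+\bar m_{k,E})\le\sum_{i\le j}4^{j-i}\frac{U_i}{\gamma_i}\sqrt{S_{E,i}}.$$

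Since $\gamma_i=8^{j-i}\delta\sqrt{N_j}$, another application of that inequality gives

$$\delta^2N_j\le\Big(\sum_{i\le j}2^{i-j}U_i\sqrt{S_{E,i}}\Big)^2\le S_E\sum_{i\le j}2^{i-j}U_i^2.$$

Thus $\sum_{i\le j}2^{i-j}U_i^2\ge2\delta^2$ on at least $L/8$ levels $j$. Summing over these levels yields

$$\sum_iU_i^2\ge\delta^2L/8=32\varepsilon^2,$$

which contradicts (2.7). □

The two theorems give the exact order.

**Corollary 2.3** *Let $H$ be infinite-dimensional and $[a,b]=[\beta/4,\beta/2]$. Under (1.1), the worst-case number of calls needed by a deterministic algorithm to find an $\varepsilon$-path is $\Theta((R/\varepsilon)\log(R/\varepsilon))$ as $R/\varepsilon\to\infty$. The order is the same whether $M$ ranges over all maximal monotone operators, over subdifferentials, or over constant operators.*

**Remark 2.4** No lower bound for randomized algorithms is claimed. The upper bound uses the gradient structure, and it is not asserted for a general inverse-strongly monotone $B$.

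## 3 Applications

The first application is to the regularization path of $f+\lambda g$, which includes the Lasso path.

**Theorem 3.1** *Let $g$ be proper, convex and lower semicontinuous, and let $0<\lambda_1<\lambda_2$. Assume that $\beta\|\nabla f(x_0)\|\le R$ and that $f+\lambda_1g$ and $f+\lambda_2g$ have minimizers within distance $R$ of $x_0$. Put $r=\beta\lambda_1/2$, and let $0<\varepsilon\le R/2$. With $O((R/\varepsilon)\log(R/\varepsilon))$ calls and proximal steps for $g$, one obtains a continuous map $\lambda\mapsto x_\lambda$ such that*

$$\Big\|x_\lambda-\operatorname{prox}_{rg}\Big(x_\lambda-\frac r\lambda\nabla f(x_\lambda)\Big)\Big\|\le\varepsilon,\qquad\forall\lambda\in[\lambda_1,\lambda_2].$$

*If $\dim H=\infty$ and $\lambda_2=2\lambda_1$, this worst-case order is optimal among deterministic algorithms, even for linear $g$.*

*Proof* Apply Theorems 2.1 and 2.2 with $M=\partial g$ and $s=r/\lambda$. □

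The second application uses an operator $M$ that need not be a subdifferential. Let $C\subset H$ be nonempty, closed and convex. Let $G:C\times C\to\mathbb R$ satisfy $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$. Assume that $G$ is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. For $x\in H$ and $r>0$, there is a unique $K_rx\in C$ with

$$G(K_rx,y)+r^{-1}\langle y-K_rx,K_rx-x\rangle\ge0,\qquad\forall y\in C,$$

and the mappings $K_r$ are the resolvents of one maximal monotone operator [19]. The fixed points of $K_r(I-rt\nabla f)$ are therefore the solutions $x\in C$ of

$$G(x,y)+t\langle\nabla f(x),y-x\rangle\ge0,\qquad\forall y\in C.\tag{3.1}$$

**Theorem 3.2** *Let $0<t_1<t_2$, $r=\beta/(2t_2)$, and $0<\varepsilon\le R/2$. Assume that $\beta\|\nabla f(x_0)\|\le R$ and that (3.1) has a solution within distance $R$ of $x_0$ for $t=t_1$ and for $t=t_2$. With $O((R/\varepsilon)\log(R/\varepsilon))$ calls and resolvent evaluations, one obtains a continuous piecewise linear map $t\mapsto x_t$ such that*

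$$\|x_t-K_r(x_t-rt\nabla f(x_t))\|\le\varepsilon,\qquad\forall t\in[t_1,t_2].$$

*Proof* Take $J_r=K_r$ and $s=rt$ in Theorem 2.1. □
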